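# Dense but Not Always Optimal: Circle Formations in the Contamination Game

Claude

*Autonomous unpublished manuscript*

## Abstract

In the contamination game, the strength of a formation is its Weak Point Conquer (WPC) value. The main theorem of Moshe and Agmon (2022) states that a dense circle of diameter $S_{max}$ maximizes this value. It cannot be proved at full strength, because it is false: at the parameters of their simulations, a circle of 36 agents beats their circle of 37.

We give a short proof of a corrected theorem. For disc agents of radius $\rho<S_{max}/2$ with center-to-center visibility, every component has value less than $\pi S_{max}/\rho+2$. If $S_{min}\le S_{max}/2$, the dense circle is optimal up to a factor of 3 and an additive constant. A longer construction shows that both constants, $\pi$ and 3, are best possible when the observation radii are fixed, $\rho\to0$, and the number of agents is unrestricted. We also prove their impossibility theorem for moving a uniform circle, at full strength.

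## 1 Introduction

The members of a robot swarm often have to agree on a state while sensing only their surroundings. In the contamination problem, part of the swarm works against that agreement. Each agent is healthy or contaminated and adopts the majority state among the agents it observes. A group therefore defends itself through its geometry: the more allies its exposed members observe, the more opponents are needed to convert them.

Moshe and Agmon (2022), cited below as MA, measure this resistance by the WPC value. Their Theorem 11 states that no component has a larger value than the *optimal dense circle* (ODC), a circle of diameter $S_{max}$ carrying as many agents as fit. Their Theorem 12 states that anonymous, oblivious, silent robots without a common coordinate system cannot deterministically move such a circle, even when fully synchronous. They conclude that the global optimum is out of reach of a distributed swarm.

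Our aim was a simpler proof of Theorem 11. That aim cannot be met as posed, since the statement is false. We refute it, replace it by a bound with a short proof, and show that the replacement is asymptotically tight. No lemma of MA is used.

## 2 Contributions

Write $s=S_{min}$ and $S=S_{max}$ for the observation radii and $\rho$ for the radius of an agent. Throughout, $0\le s<S$ and $0<2\rho<S$, and visibility is from center to center, as in MA.

1. **A counterexample** (Theorem 2). For $s=2$, $S=6$ and $\rho=1/4$, the ODC has value at most 23, while another circle has value at least 24.
2. **A corrected theorem** (Theorem 4). Every component $C$ satisfies $wpc(C)<\pi S/\rho+2$. If $s\le S/2$, then $wpc(C)<3\,wpc(\mathrm{ODC})+15$. The proof uses one extreme point and one chord computation. It needs no structural analysis of optimal components.
3. **Tightness** (Theorem 8 and Corollary 1). For fixed $s<S$ and $\rho\to0$, the maximum value over components of any size is $(1+o(1))\pi S/\rho$. The ODC achieves asymptotically at most a third of it. This is the only long argument, and the first two results do not depend on it.
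4. **Impossibility** (Theorem 9 and Corollary 2). We prove Theorem 12 of MA for every circle of at least two robots. For fixed $s<S$ and sufficiently small $\rho$, we deduce that from some initial configurations these robots cannot form an optimal component at all.

## 3 Related Work

The contamination problem is due to Avrahami and Agmon (2019), who studied cliques as defensive formations. MA introduced the WPC value and the dense circle, and we know of no later proof or correction of their optimality theorem. The idea of bounding what an exposed agent observes in a half-plane comes from their Lemmas 5 and 6. Those lemmas give each observed agent its own angular sector. Under center-to-center visibility the sectors can overlap by almost half, which is why our bound is about twice theirs.

Suzuki and Yamashita (1999) showed that deterministic anonymous robots can be trapped in a rotationally symmetric configuration. Gerlach et al. (2024) study the preservation of symmetry under limited visibility, and Canepa et al. (2011) achieve flocking by breaking symmetry with randomness. Our proof of Theorem 9 is the classical symmetry argument, which MA also use. We claim no new idea there.

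Our tightness construction borrows the "Venetian blind" principle behind Falconer's (1986) sets with prescribed projections: a set can look large from one viewpoint and small from others. We need only finitely many viewpoints and prove that case directly. Estimating visibility through random obstacles by Poisson void probabilities is also standard; see Calka et al. (2009). In our setting the obstacles are themselves the observers.

## 4 The Contamination Game

This section recalls the definitions of MA that we need and puts the WPC value in closed form.

### 4.1 Preliminaries

We identify an agent with its center in the plane. Its *body* is the closed disc of radius $\rho$ about that center, and bodies have disjoint interiors. MA call their size parameter $D_r$ a diameter, but their formulas and their count of 37 agents use it as a radius. Our asymptotic refutation holds under either reading.

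**Definition 1.** A segment is *clear* if it meets no body other than those of agents at its ends. Two agents $a,b$ *observe* each other if $s<|a-b|<S$ and $[a,b]$ is clear. A *component* is a finite set of agents of one state that is connected under this relation. The *connectivity factor* $cf(a)$ is the number of other members that $a$ observes.

As in the examples of MA, an agent does not count itself. Counting it would add one to every WPC value.

**Definition 2.** In a set $X$ of agents, the *observation area* of $a$ consists of the points $x$ outside all bodies such that $s<|x-a|<S$ and $[a,x]$ is clear. We say that $a$ observes these points. An agent is *bare* if it observes a point that no other member of $X$ observes. The *fence* $F(X)$ is the set of bare agents.

One could restrict observation areas to points where an intruder physically fits. All our proofs remain valid under that convention.

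### 4.2 The WPC Value

The WPC algorithm conquers a component $C$ one agent at a time. After $i$ conquests, let $C_i$ be the remaining set. The algorithm selects an agent of $F(C_i)$ with the fewest neighbors in $C_i$, where neighbors are taken in the observation graph of $C$. Call this number $d_i$.

The next conquest requires $d_i+1$ attackers, and the $i$ agents already converted count among them. The number of attackers that the algorithm allocates is therefore

$$wpc(C)=\max_{0\le i<|C|}(d_i+1-i).$$

However ties are broken, it follows that

$$1+\min_{a\in F(C)}cf(a)\ \le\ wpc(C)\ \le\ 1+\max_i d_i. \tag{1}$$

In particular, if every agent observes exactly $d$ others, the value is $d+1$. These statements also make sense for a disconnected set of agents.

**Definition 3.** The *ODC* is the regular $n$-gon inscribed in a circle of diameter $S$, where $n$ is the largest integer with $S\sin(\pi/n)\ge2\rho$.

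## 5 Bounding the WPC Value

We first determine which agents of a regular polygon observe each other, which gives the counterexample. We then prove the corrected bound, and finally its tightness.

### 5.1 A Circle That Beats the ODC

**Lemma 1.** *Let agents $a_0,\dots,a_{n-1}$ form a regular polygon of side $e\ge2\rho$. For $2\le k\le n/2$, the chord $[a_0,a_k]$ is clear if and only if*

$$e\sin\frac{(k-1)\pi}{n}>\rho .$$

*Proof.* On each arc cut off by the chord, the distance to the line of the chord first increases and then decreases. By symmetry, the other vertex nearest to that line can be taken to be $a_1$ or $a_{n-1}$. By the inscribed angle theorem, their distances are $e\sin((k-1)\pi/n)$ and $e\sin((k+1)\pi/n)$. The first is no larger, since $k\le n/2$. The foot of the perpendicular from $a_1$ lies on the chord, because $\angle a_0a_1a_k\ge\pi/2$. ∎

In a dense circle $e$ is close to $2\rho$. Each agent's two adjacent agents therefore conceal about a third of the circle from it.

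**Theorem 2.** *For $s=2$, $S=6$ and $\rho=1/4$, there is a component $C$ with $wpc(C)\ge24$, whereas $wpc(\mathrm{ODC})\le23$. Hence Theorem 11 of MA is false.*

*Proof.* Since $6\sin(\pi/38)<1/2<6\sin(\pi/37)$, the ODC has 37 agents, as MA report. Its side is $e<6\pi/37<0.51$, so adjacent agents are too close to observe each other. For $2\le k\le7$,

$$e\sin\frac{(k-1)\pi}{37}<0.51\sin(0.51)<0.51\cdot0.49<\frac14 .$$

By Lemma 1, each agent observes at most $36-14=22$ others. By (1), the value is at most 23.

Let $C$ be the regular 36-gon of circumradius $2.9$. Its side is $e=5.8\sin5^\circ>0.505$, so the bodies are disjoint. For $7\le k\le18$,

$$e\sin\frac{(k-1)\pi}{36}\ge\frac e2>\frac14,$$

and the chord has length between $2.9$ and $5.8$. Thus $a_j$ observes the 23 agents $a_{j+7},\dots,a_{j+29}$. The graph is connected because 7 is coprime to 36, and (1) gives $wpc(C)\ge24$. ∎

### 5.2 An Upper Bound

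The attacker can always proceed through an extreme point of the remaining agents.

**Lemma 3.** *Every nonempty subset $X$ of a component contains an agent of $F(X)$ with fewer than $\pi S/\rho+1$ neighbors in $X$.*

*Proof.* Choose a unit vector $u$ such that $\langle\cdot,u\rangle$ has a unique maximizer $a$ on $X$. For every other $b\in X$ and every $t\ge0$,

$$|a+tu-b|^2\ge t^2+4\rho^2 .$$

So the ray from $a$ in direction $u$ meets no other body of $X$. For $t$ just below $S$, the point $a+tu$ is out of range of every such $b$. Hence $a$ is bare.

Suppose that $a$ observes distinct agents $b$ and $c$, with $|b-a|\le|c-a|$. If $\angle bac\le\rho/S$, then $b$ is within $S\sin(\rho/S)<\rho$ of $[a,c]$ and conceals $c$. So the directions from $a$ to its $d$ neighbors in $X$ are more than $\rho/S$ apart. They lie in an open half-plane, which gives $(d-1)\rho/S<\pi$. ∎

**Theorem 4.** *Every component $C$ satisfies*

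$$wpc(C)<\frac{\pi S}{\rho}+2 .$$

*If $s\le S/2$, then also $wpc(C)<3\,wpc(\mathrm{ODC})+15$.*

*Proof.* Lemma 3 bounds every $d_i$, so the first claim follows from (1).

Let the ODC have $n$ agents. If $n/6+1<k<n/2$, the chords from $a_0$ to $a_{\pm k}$ are clear by Lemma 1, and their length lies strictly between $S/2$ and $S$. There are at least $n/3-2$ such integers $k$. Hence $wpc(\mathrm{ODC})\ge2n/3-3$.

By the maximality of $n$,

$$2\rho>S\sin\frac{\pi}{n+1}\ge\frac{\pi S}{n+2},$$

where the last step uses $\sin x\ge x-x^3/6$ and $n\ge2$. Therefore $wpc(C)<2n+6\le3\,wpc(\mathrm{ODC})+15$. ∎

### 5.3 Tightness of the Bound

The gap in Theorem 2 is a rounding effect, so one might hope that the ODC is at least asymptotically optimal. We now show that it is not.

By (1), only bare agents need many neighbors. We place a fixed number of *guards* on a large circle and give each nearly a half-circle of *supporters* to observe. A sparse set of *scouts* then ensures that only guards are bare.

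Scale so that $S=1$. Fix $0<\varepsilon<(1-s)/100$ and put $R=100/\varepsilon$. Below, $\rho$ is sufficiently small, and implicit constants may depend on $\varepsilon$ but not on $\rho$.

The *depth* of a point is $h(z)=R-|z|$. Let $B$ be the disc of points of depth at least $\varepsilon$. For a point $b$ with $0\le h(b)\le3\varepsilon$, write $\nu_b=-b/|b|$. Pythagoras' theorem gives

$$h(b)+\langle z-b,\nu_b\rangle-\frac{\varepsilon}{100}\ \le\ h(z)\ \le\ h(b)+\langle z-b,\nu_b\rangle\qquad(|z-b|\le1). \tag{2}$$

The right inequality holds for every $z$.

The guards are $m$ equally spaced points of depth 0, with consecutive guards separated by an arc of length at most $\varepsilon/2$. Here $m$ depends only on $\varepsilon$. For a guard $g$, let $I_g$ be the closed arc of unit vectors $u$ with $\langle u,\nu_g\rangle\ge5\varepsilon$. The *spoke* of $g$ in direction $u\in I_g$ is

$$\{g+tu:\ 1-\varepsilon<t<1\}.$$

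By (2), its points have depth at least $4\varepsilon$.

Call another guard *near* $g$ if it is within distance 3 of $g$. The line of a spoke meets the guard circle again at distance $2R\langle u,\nu_g\rangle\ge1000$ from $g$, so it contains no guard near $g$. The next lemma lets us place the supporters of one guard so that they hardly obstruct the others.

**Lemma 5.** *There are $\ell>0$ and a finite union $D$ of open arcs of directions, of total length less than $\varepsilon$, both independent of $\rho$, with the following property. For every guard $g$ and $u\in I_g$, the corresponding spoke contains a segment $J(g,u)$ of length $\ell$ such that the direction from any guard near $g$ to any point of $J(g,u)$ belongs to $D$.*

*Proof.* Take open arcs $A_1,A_2,\dots$ with dense union and total length less than $\varepsilon$. Along a spoke of $g$, the direction from a guard near $g$ varies continuously and strictly monotonically. It therefore lies in $\bigcup_j A_j$ on a dense open subset of the spoke. These finitely many subsets, one for each near guard, have a common point.

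Hence, for some $k$, the spoke contains a closed segment of length $1/k$ on which all these directions lie in $A_1\cup\dots\cup A_k$. This property survives a small change of $u$ and any increase of $k$. By compactness of the arcs $I_g$, one $k$ serves for all spokes. Take $\ell=1/k$ and $D=A_1\cup\dots\cup A_k$. ∎

**The placement.** In each $I_g$, *select* a maximal progression of directions with angular step $\beta=\rho/(1-2\varepsilon)$. Since $I_g$ has length $\pi-2\arcsin5\varepsilon$, each guard has between $(\pi-17\varepsilon)/\rho$ and $4/\rho$ selected directions. A point on one selected spoke of $g$ is at distance at least

$$(1-\varepsilon)\sin\beta>\rho \tag{3}$$

from the ray from $g$ in any other selected direction.

Put $\sigma=\rho^{2/3}$ and $N=\lceil\rho^{-1/5}\rceil$, and define the constant $\lambda$ by $e^{-\lambda\ell}=\varepsilon/(10m)$.

- The scouts form a Poisson process of intensity $N$ per unit area on $B$.
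- Independently, each selected segment $J(g,u)$ receives a Poisson process of intensity $\lambda$ per unit length. Let $W$ be the union of these processes.
- The supporters are the points of $W$ that have no scout and no other point of $W$ within distance $\sigma$.

Let $C$ consist of the guards, scouts and supporters.

By (3), the strips of width $\rho$ centered on the selected spokes of one guard are disjoint. So the expected number of points of $W$ in a set is at most $\lambda m/\rho$ times the area of its $\rho$-neighborhood. In particular, this expectation is

$$\begin{aligned}&O(1)&&\text{for the $2\rho$-neighborhood of a segment of length at most 2},\\ &O(\sigma^2/\rho)=o(1)&&\text{for a disc of radius }\sigma.\end{aligned} \tag{4}$$

A *target* for a point $x$ is a closed disc of radius $\varepsilon/10$ contained in both $B$ and the annulus $\{z:1-2\varepsilon<|z-x|<1\}$.

**Lemma 6.** *For small $\rho$, the following hold together with positive probability.*

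*(a) If $p,q,r$ are distinct and each is a guard or a scout, then $q$ is more than $\sigma$ from $[p,r]$.*

*(b) Every guard observes at least $(\pi-20\varepsilon)/\rho$ agents.*

*(c) For every point $x$, every target for $x$ contains two scouts $p$ with the following property: any agent other than $p$ whose body meets $[x,p]$ is within $\sigma/2$ of $x$.*

*Proof.* We show that (a) and (c) each have probability $1-o(1)$, and that (b) has probability at least $1/2$.

**(a)** A guard is at a fixed positive distance from the convex hull of $B$ and the other guards. So in a violating triple, $q$ is a scout, and it lies in a set of area $O(\sigma)$ determined by $p$ and $r$. The expected number of violating triples is $O(N^3\sigma)=o(1)$.

**(b)** Call a selected pair $(g,u)$ *spoiled* if one of the following occurs:

- $J(g,u)$ receives no point;
- one of its points has another point of $W$ within $\sigma$;
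- a scout lies within $\sigma$ of $[g,g+u]$.

These events have probabilities $\varepsilon/(10m)$, $o(1)$ by (4), and $O(N\sigma)=o(1)$, respectively. There are at most $4m/\rho$ selected pairs. By Markov's inequality, with probability at least $1/2$ no more than $\varepsilon/\rho$ are spoiled.

Fix $g$. Discard its spoiled directions and those within angle $\sqrt\rho$ of $D$. Since $D$ is a fixed finite union of arcs, the latter number at most $2\varepsilon/\rho$. At least $(\pi-20\varepsilon)/\rho$ directions remain.

For a remaining $u$, let $p$ be the point received by $J(g,u)$ that is nearest to $g$. It is a supporter and is in range of $g$. No third body meets $[g,p]$:

- Scouts, and later points on the same spoke, are more than $\sigma$ from the segment.
- Other guards are at a fixed positive distance from it.
- Supporters on other spokes of $g$ are excluded by (3).
- A supporter of a guard near $g$ is at least $4\varepsilon$ from $g$, in a direction belonging to $D$. Its distance from the segment is at least $4\varepsilon\sin\sqrt\rho>\rho$.
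- All remaining supporters are more than 2 from $g$.

**(c)** Consider points $y,z\in\rho\mathbb Z^2$ such that $1/2\le|y-z|\le1$ and the disc $\Delta$ of radius $\varepsilon/20$ about $z$ lies in $B$. There are $O(\rho^{-4})$ such pairs.

Cut the annulus $\sigma/3\le|w-y|\le2$ into $N$ congruent sectors, each of area $O(1/N)$. Among them, $\Omega(N)$ contain no guard and have an angular middle third that meets $\Delta$ in area $\Omega(1/N)$. Call such a sector *good* if:

- it contains exactly one scout $p$, and $p$ lies in both $\Delta$ and the middle third;
- no point of $W$ in the sector is within $2\rho$ of $[y,p]$.

The first condition has probability $\Omega(1)$. Given the scouts, the second has probability $e^{-O(1)}$ by (4). Different sectors are independent, because their interiors are disjoint. So with probability $1-O(\rho^{-4})e^{-\Omega(N)}=1-o(1)$, every pair $y,z$ has two good sectors.

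Given $x$ and a target, choose $y$ within $\rho$ of $x$ and $z$ within $\rho$ of the target's center. Then $\Delta$ lies in the target. Let $p$ be the scout of a good sector, and suppose that the body of an agent $w$ with $|w-x|>\sigma/2$ meets $[x,p]$.

Then $w$ lies in the annulus and within $2\rho$ of $[y,p]$. The directions of $w$ and $p$ from $y$ differ by $O(\rho/\sigma)=o(1/N)$, so $w$ lies in the same sector as $p$. Since the sector is good, $w=p$. ∎

Fix an outcome satisfying Lemma 6. By (a) and the definition of supporters, all agents are more than $\sigma$ apart. In particular, their bodies are disjoint.

**Lemma 7.** *The set $C$ is connected, and every bare agent is a guard.*

*Proof.* Call an agent *shallow* if its depth is at most $3\varepsilon$. A shallow agent $b$ is a guard or a scout. On each side of $b$ along the guard circle there are two consecutive guards whose distances from $b$ lie in $[1-2\varepsilon,1-\varepsilon]$. Call them its *side guards*.

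By (2), the segment from $b$ to a side guard has depth at most $3\varepsilon$ throughout, so it stays at least $\varepsilon$ from every supporter. Together with (a), this shows that it stays more than $\sigma$ from every third agent.

**Connectivity.** Each shallow agent observes its side guards. By the symmetry of the guard polygon, any two consecutive guards have a common neighbor. So all shallow agents are connected to one another.

For any other agent $b$, consider the circle of radius $1-\varepsilon$ about $b$. If it has a point of depth $2\varepsilon$, center a target there. Then (c), with $x=b$, gives a shallow neighbor. Otherwise the whole circle has depth greater than $2\varepsilon$. A target centered at its outermost point then gives a neighbor whose depth is smaller than that of $b$ by at least $1/2$. Repeating this reaches a shallow agent.

**The fence.** Let $x$ be observed by an agent $a$ that is not a guard. It suffices to show that a guard or two scouts observe $x$. Since $a\in B$, we have $h(x)>\varepsilon-1$.

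*Case 1: no agent is within $\sigma/2$ of $x$.* If $h(x)\ge4\varepsilon-1$, some point at distance $1-\varepsilon$ from $x$ has depth at least $3\varepsilon$. Center a target there and apply (c).

Otherwise, the nearest guard $g$ satisfies

$$s<|h(x)|\le|x-g|\le|h(x)|+\varepsilon/2<1 .$$

It is a nearest agent to $x$, because $B$ is at distance $|h(x)|+\varepsilon$ from $x$. Suppose the body of another agent $w$ contains a point $q\in[x,g]$. Then $|x-g|\le|x-w|\le|x-q|+\rho$, so $|q-g|\le\rho$ and $|w-g|\le2\rho<\sigma$. This is impossible, so $g$ observes $x$.

In the remaining cases, exactly one agent $b$ is within $\sigma/2$ of $x$. The rays from $x$ that meet its body form a convex cone $K$ of angle less than $\pi$. A point more than $\sigma$ from $x$ is concealed from $x$ by $b$ exactly when it lies in $K$. By (c), a target disjoint from $K$ supplies two scouts that observe $x$.

*Case 2: $b$ is not shallow.* Take a unit vector $\tau$ perpendicular to $b$. Since $(R-3\varepsilon)^2+1\le(R-2\varepsilon)^2$, the discs of radius $\varepsilon/2$ about $x\pm(1-\varepsilon)\tau$ lie in $B$. Some open half-plane with $x$ on its boundary misses $K$. It contains an open half of one of these discs, and hence a target.

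If $b$ is shallow, choose side guards $g^-$ and $g^+$ on opposite sides of it. They are in range of $x$, and only $b$ can conceal them from $x$. We may therefore assume that both lie in $K$. Use orthonormal coordinates with origin $b$ and second axis $\nu_b$. By (2), the second coordinates of $g^\pm$ lie in $[-h(b),-h(b)+\varepsilon/100]$. Their first coordinates have opposite signs and absolute values at least $1/2$.

*Case 3: $b$ is a shallow scout.* The second coordinates of $g^\pm$ lie in $[-3\varepsilon,-0.99\varepsilon]$. For every $p$ in the target centered at $(0,1-\varepsilon)$, the triangle $g^-g^+p$ contains $x$ in its interior. The cone $K$ cannot contain all three vertices, so it misses this target.

*Case 4: $b$ is a guard.* The second coordinates of $g^\pm$ equal $|g^\pm-b|^2/(2R)$ and so lie in $[\varepsilon/400,\varepsilon/100]$. The agent $a$ has second coordinate at least $\varepsilon$ by (2), and first coordinate of absolute value at most 2. For small $\rho$, it therefore lies in the convex cone with apex $x$ spanned by $g^-$ and $g^+$. So $a\in K$, contradicting the assumption that $a$ observes $x$. ∎

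Let $M(s,S,\rho)$ be the maximum WPC value over components with any number of agents.

**Theorem 8.** *For fixed $0\le s<S$, as $\rho\to0$,*

$$M(s,S,\rho)=(1+o(1))\frac{\pi S}{\rho}.$$

*Proof.* Theorem 4 gives the upper bound. For all small $\rho$, Lemma 6(b), Lemma 7 and (1) give a component of value at least $(\pi-20\varepsilon)S/\rho$. Here $\varepsilon$ is arbitrarily small. ∎

**Corollary 1.** *Fix $0\le s<S$. As $\rho\to0$,*

$$wpc(\mathrm{ODC})\le\left(\tfrac13+o(1)\right)M(s,S,\rho).$$

*If $s\le S/2$, then $M(s,S,\rho)/wpc(\mathrm{ODC})\to3$, so the factor 3 in Theorem 4 cannot be lowered.*

*Proof.* The ODC has $n\sim\pi S/(2\rho)$ agents and side $e\sim2\rho$. By Lemma 1, a clear chord with $2\le k\le n/2$ requires $k\ge(1-o(1))n/6$. Hence $wpc(\mathrm{ODC})\le(2/3+o(1))n$. Now apply Theorems 8 and 4. ∎

## 6 Impossibility in the Distributed Setting

We turn to Theorem 12 of MA. The robots are anonymous, oblivious and fully synchronous. They do not communicate and have no common coordinate system. As in MA, sliding along the circumference does not count as moving a circle, so moving it requires displacing its center.

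**Theorem 9.** *Let $n\ge2$ such robots, all in one state, form a regular polygon. There are local coordinate systems for which every deterministic algorithm keeps them on a regular polygon with the same center. Hence no deterministic algorithm moves a uniform circle.*

*Proof.* Identify the plane with $\mathbb C$, put the center at 0, and let $\omega=e^{2\pi i/n}$. Robot $j$ stands at $\omega^jz$ for some $z$. Give it the axes of robot 0 rotated by $\omega^j$. All robots then obtain the same snapshot, so they compute the same local displacement $v$. Their next positions are $\omega^j(z+v)$, and the claim follows by induction. ∎

Since the ODC need not be optimal, this theorem alone no longer shows that the optimum is unattainable. Theorem 8 supplies the missing step for small agents.

**Corollary 2.** *Fix $0\le s<S$ and let $\rho$ be sufficiently small. For every $n\ge2$, there is an initial configuration of $n$ such robots from which no deterministic algorithm ever forms a component of value $M(s,S,\rho)$.*

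*Proof.* Start as in Theorem 9, so that the robots always lie on a circle. A minor arc is at most $\pi/2$ times as long as its chord. The agents in range of a given agent therefore lie on two arcs starting at it, each of length at most $\pi S/2$. Consecutive agents are at least $2\rho$ apart, so each agent observes at most $\pi S/(2\rho)$ others. By (1) and Theorem 8, every component has value at most

$$\frac{\pi S}{2\rho}+1=\left(\tfrac12+o(1)\right)M(s,S,\rho). \qquad ∎$$

## 7 Conclusions and Future Work

The dense circle does not in general maximize the WPC value. When $S_{min}\le S_{max}/2$, a short argument shows that it is optimal up to a factor of 3 and an additive constant, and this factor is exact in the limit of small agents. For sufficiently small agents, the conclusion of MA that a deterministic swarm cannot be guaranteed to reach the optimum survives. The reason is different: symmetry can confine the swarm to circles, and circles are too weak.

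Our asymptotically optimal components are large, and they rely on the rule that only bare agents can be attacked. We have not determined the optimum for a prescribed number of agents, for an attacker who may start at any agent, or at the specific parameters of Theorem 2.
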